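\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\limprob}{\xrightarrow{P}}
\newcommand{\limdist}{\xrightarrow{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ML}{\mathrm{ML}}

\title{\textbf{Respondent-Driven Sampling as a Counting Process\\ with Many Degree Classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In respondent-driven sampling (RDS), recruitment times reveal how quickly each degree class is being depleted, and hence how large it is. Berchenko, Rosenblatt and Frost proved that the resulting maximum likelihood estimators are asymptotically normal when the number of classes is bounded and both the seeds and the sample are positive fractions of the population. We remove these three restrictions, using a closed-form estimator with exponentially small bias. It gives asymptotically valid confidence intervals for population size, degree frequencies and prevalence, and it accommodates heavy-tailed degrees. We also determine how many classes a survey can support. Suppose that $n$ of $N$ people are sampled from $K$ comparable classes, and that $J\asymp n^3/N^2$ tends to infinity. Maximum likelihood in general requires $K=o(\sqrt J)$ for a centered normal limit. The new estimator attains the same limit, with relative error of order $J^{-1/2}$, up to $K=cJ/\log J$. Beyond $K=CJ/\log J$ no estimator attains this rate. Finally, the population size can be estimated consistently if and only if $K\le J^{1+o(1)}$.
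\end{abstract}

\section{Introduction}

Many of the groups most affected by HIV have no sampling frame. Respondent-driven sampling (RDS) reaches them by asking a few initial participants, the seeds, to pass coupons to acquaintances, who then do the same \citep{Heckathorn}. The chance of being sampled depends on a person's degree, or number of acquaintances, and this dependence must be undone before the sample can describe the population.

\citet{BRF}, henceforth BRF, proposed to learn the dependence from the recruitment times. Their model gives every degree class an unknown size and an unknown recruitment rate, and their main theorem states that the maximum likelihood estimator (MLE) is consistent and asymptotically normal. The theorem assumes that the number of recruiters has a specified functional form (their T1), that the seeds are a positive fraction of the population (T2), that degrees are bounded (T3), and that the sample is as large as the smallest class (T4).

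An actual survey has a handful of seeds, may reach a small part of the population, and records many different degrees. The last feature is the most troublesome. The biases of the class estimates add up faster than their random errors, as in the incidental parameter problem of \citet{NS}. Moreover, one infinite class estimate makes the total infinite. BRF caution against letting the number of classes grow quickly, and they bin the degrees in their application. They do not determine what growth is admissible.

We answer this question, both for the MLE and for arbitrary estimators. In Section~\ref{sec:results} we recall the model, review related work and introduce a new estimator. We then give a normal limit theorem that needs none of T1--T4, and show that the number of classes it permits is optimal up to a constant factor. Section~\ref{sec:discussion} discusses the results, and the Appendix contains the proofs.

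\section{Results}\label{sec:results}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\subsection{Problem Setup}

We use the model of BRF, with their factor $1/N$ absorbed into the rates.
\begin{description}
\item[(M1)] Apart from the seeds, the population has $N$ members in $K$ classes of unknown sizes $N_k\ge1$. A person's class is observed at recruitment. We write $f_k=N_k/N$.
\item[(M2)] Class $k$ has an unknown rate $\beta_k>0$.
\item[(M3)] Recruitments occur one at a time, without replacement, until the survey ends at time $\tau$.
\item[(M4)] Each unrecruited member of class $k$ has recruitment intensity $\beta_kI_t$. The number of active recruiters, $I_t\ge0$, is observed, predictable and integrable on $[0,\tau]$, and is otherwise arbitrary.
\end{description}
Call $A_t=\int_0^tI_s\,ds$ the \emph{exposure}, and put $T=A_\tau$. On the exposure scale every unrecruited person has constant intensity $\beta_k$, and these intensities determine the joint law. After extending the process beyond $T$, we therefore have independent exponential \emph{clocks} $X_i$, of rate $\beta_k$ in class $k$, such that person $i$ is recruited when the exposure reaches $X_i$. This is the construction of \citet{Sellke} for epidemics. The clocks with $X_i\le T$ are observed.

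\paragraph{Relation to other domains.}
A single class follows the software reliability model of \citet{JM}. Its likelihood theory under a positive sampling fraction is classical \citep{BM,VanPul}, as is the possibility of an infinite MLE \citep{LV}. Modified likelihood estimators for truncated samples were studied by \citet{WB}. The closest recent result is that of \citet{B26}, who treats one class under a vanishing sampling fraction, shows that depletion becomes detectable at $n\asymp N^{2/3}$, and finds the limit law of the MLE at that scale. \citet{Huynh} finds the analogous scale for ecological surveys of many sites that share one rate. These works have a bounded number of parameters. We know of no earlier limit theorem or lower bound for this model with a growing number of unrelated rates.

Two of our tools come from elsewhere. A Mills ratio is unbiased for the reciprocal of a positive normal mean \citep{VN,AA}, and \citet{BhM} extend this to other exponential families. Our estimator applies this idea to a family with bounded support, where a small bias remains. Our lower bound uses two priors with matching moments, as in \citet{LNS} and \citet{WY}.

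\paragraph{Short summary of the main results.}
Let $n_k$ be the number of recruits from class $k$, and $S_k$ the sum of their ratios $X_i/T$. Let $F_r$ and $g_r$ be the distribution function and density of a sum of $r$ independent uniform variables on $[0,1]$, with $F_0=\ind_{[0,\infty)}$ and $g_1=\ind_{[0,1]}$. We propose
\begin{equation}\label{est}
\hat N_k=n_k\,\frac{F_{n_k-1}(S_k)}{g_{n_k}(S_k)},\qquad \hat N=\sum_k\hat N_k,
\end{equation}
where $\hat N_k=0$ if $n_k=0$. We prove the following.
\begin{enumerate}
\item Totals and proportions estimated with Eq.~(\ref{est}) are asymptotically normal, and their variances can be estimated. The number of classes may grow and the sampling fraction may vanish (Theorems~\ref{main} and~\ref{prev}).
\item For comparable classes, $n\ge CN^{2/3}(K\log K)^{1/3}$ recruits suffice as $K\to\infty$, whereas the MLE in general needs $n\gg N^{2/3}K^{2/3}$ (Theorem~\ref{limits}a,b).
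\item No estimator attains the same rate with a sample of smaller order. We also give a necessary and sufficient condition for consistency (Theorem~\ref{limits}c,d).
\end{enumerate}

\subsection{Numerical Implementation}

The estimator is almost surely finite, has no tuning parameter, and does not require $K$ to be known. It can be computed in $O(\sum_kn_k^2)$ operations from $g_r(x)=F_{r-1}(x)-F_{r-1}(x-1)$, for $r\ge2$, and the recursion
\[
rF_r(x)=xF_{r-1}(x)+(r-x)F_{r-1}(x-1),
\]
which is a rearrangement of Eq.~(\ref{mills}) below.

\subsection{Asymptotic Analysis}

\subsubsection{Technical preliminaries}

We consider a sequence of surveys in which every ingredient of the model may vary, and suppress the index. Person $i$ has a fixed value $y_i$, observed at recruitment, with $|y_i|\le a_k$ in class $k$. The total $Y=\sum_iy_i$ is estimated by
\[
\hat Y=\sum_k\hat N_k\bar y_k,
\]
where $\bar y_k$ is the sample mean in class $k$, or zero if $n_k=0$. Taking $y_i\equiv1$ gives the population size, and taking the indicator of a class gives its size.

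For $\theta>0$ define
\[
\pi(\theta)=1-e^{-\theta},\qquad \mu(\theta)=\frac1\theta-\frac1{e^\theta-1},\qquad
\gamma(\theta)=\frac{1-e^{-\theta}}{e^\theta+e^{-\theta}-2-\theta^2}.
\]
Given a nonrandom exposure $u_0$, put $\theta_k=\beta_ku_0$, $\pi_k=\pi(\theta_k)$ and $J_k=N_k\pi_k^3$. Thus $\pi_k$ is a sampling probability, and $J_k$ measures the information about depletion in class $k$. If $w_k$ and $\varsigma_k^2$ are the mean and variance of $y$ in class $k$, set
\[
\sigma^2=\sum_kN_k\Big\{w_k^2\gamma(\theta_k)+\varsigma_k^2\,\frac{1-\pi_k}{\pi_k}\Big\},\qquad
W=\sum_k\frac{a_k^2N_k}{\pi_k^3},\qquad
B=\sum_k\frac{a_k}{\pi_k^3}\,e^{-J_k/25}.
\]
We assume $W>0$. Since $\pi^3\gamma$ is bounded, $\sigma^2\le CW$. Our conditions are:
\begin{description}
\item[(C1)] $T/u_0\limprob1$.
\item[(C2)] $B=o(\sqrt W)$.
\item[(C3)] $\liminf\sigma^2/W>0$.
\end{description}
Condition (C2) limits the number of poorly informative classes. Condition (C3) excludes degenerate cases such as a census.

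To estimate the variance, let $\hat\theta_k=\max\{\mu^{-1}(S_k/n_k),n_k^{-1/2}\}$, where $\mu^{-1}=0$ on $[1/2,1]$. Define $\hat\sigma^2$ by substituting $\hat\theta_k$, $\pi(\hat\theta_k)$, $n_k/\pi(\hat\theta_k)$ and the sample moments for $\theta_k$, $\pi_k$, $N_k$ and the class moments in $\sigma^2$. Classes without recruits are omitted.

\subsubsection{Convergence to a deterministic exposure}

For the usual stopping rule, (C1) requires no law of large numbers for $I_t$, so one seed is enough.

\begin{Lemma}\label{stop}
Suppose that the survey stops at $n<N$ recruits, and that this target is reached with probability tending to one. Let $u_0$ solve $\sum_kN_k\pi_k=n$. If $n^{-1/2}\sum_kN_k\theta_ke^{-2\theta_k}\to\infty$, then (C1) holds.
\end{Lemma}
\begin{proof}
For $0<\epsilon<1$, the number of clocks below $(1\pm\epsilon)u_0$ has variance at most $2n$. Its mean differs from $n$ by at least $\epsilon\sum_kN_k\theta_ke^{-2\theta_k}$. Apply Chebyshev's inequality.
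\end{proof}
The last hypothesis holds whenever $n\to\infty$ and a fixed share of the expected sample comes from classes with $\pi_k$ bounded away from one.

\subsubsection{Asymptotic consistency and normality}

\begin{Theorem}[Consistency and Normality of Totals]\label{main}
Assume (M1--4) and (C1). Then $\hat Y-Y=O_P(\sqrt W+B)$. If (C2) also holds, then $\hat\sigma^2=\sigma^2+o_P(W)$. Under (C1--3),
\[
\frac{\hat Y-Y}{\sigma}\limdist\mathcal N(0,1)\qquad\text{and}\qquad\frac{\hat Y-Y}{\hat\sigma}\limdist\mathcal N(0,1).
\]
\end{Theorem}
\begin{proof}
At a fixed exposure, each class estimate is a sum of independent terms plus a remainder with exponentially small mean. A reverse supermartingale property carries this expansion to the random exposure $T$. See \S\ref{app:one} and \S\ref{app:main}.
\end{proof}

\begin{Remark}
In the setting of BRF, $K\ge2$ is fixed and the $\theta_k$ have positive finite limits. Conditions (C1--3) then hold for every nonzero linear combination of class sizes. Hence the $\hat N_k$ are asymptotically independent and normal, with variances $N_k\gamma(\theta_k)$. These are the variances given by BRF's inverse information matrix, whose block for $(N_k,\theta_k)$ has diagonal entries $(e^{\theta_k}-1)/N_k$ and $N_k\pi_k/\theta_k^2$ and off-diagonal entry $1$ before inversion. In fact $\hat N_k-\hat N_k^{\ML}=O_P(1)$ in this setting, by Eqs.~(\ref{second}) and~(\ref{sandwich}), so the two estimators are interchangeable in their theorem.
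\end{Remark}

\begin{Remark}
Let $a_k=1$, $N\to\infty$ and $\min_k\pi_k\ge p$ for a fixed $p>0$, with no upper bound on the rates. Then (C2) holds if only $o(\sqrt N)$ classes have fewer than $13p^{-3}\log N$ members. This covers every uniformly integrable sequence of degree distributions, including power laws with finite mean. Indeed, if $K$ distinct positive degrees occur, those that are at least $K/2$ sum to at least $K^2/4$, which forces $K=o(\sqrt N)$.
\end{Remark}

For $y_i\in[0,1]$, let $H=Y/N$ and $\hat H=\hat Y/\hat N$. This covers the prevalence of a disease, a degree frequency, and a value of the degree distribution function. Let $\sigma_H$ be $\sigma$ computed from the values $y_i-H$, and let $\hat\sigma_H$ be $\hat\sigma$ computed from $y_i-\hat H$.

\begin{Theorem}[Consistency and Normality of Frequencies and Prevalence]\label{prev}
Assume (M1--4) and (C1--2) with $a_k=1$. Then $\hat N/N\limprob1$ and $\hat H-H\limprob0$. If $\liminf\sigma_H^2/W>0$, then
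\[
\hat N(\hat H-H)/\hat\sigma_H\limdist\mathcal N(0,1).
\]
\end{Theorem}
\begin{proof}
Apply Theorem~\ref{main} to the values $y_i-H$; see \S\ref{app:main}.
\end{proof}

\subsubsection{The admissible number of degree classes}

For an integer $m\ge1$, let $\mathcal P(K,m)$ be the set of populations with $m\le N_k\le2m$ and $1\le\beta_k\le2$ for all $k$. The survey runs until it has $n\le Km/2$ recruits. We assume that its record depends on the parameters only through the classes and clocks of these recruits, as is implicit in the likelihood of BRF. Put
\[
\alpha=\frac n{Km},\qquad J=Km\alpha^3\asymp\frac{n^3}{N^2},\qquad \xi=\frac{K\log K}{J}.
\]

\begin{Theorem}[Thresholds for the Number of Classes]\label{limits}
Let $J\to\infty$ and $y_i=a_k=1$. There are absolute constants $c_0,C_0>0$ for which the following hold, parts (a) and (b) along every sequence of populations in $\mathcal P(K,m)$.
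\begin{enumerate}
\item[(a)] If $\xi\le c_0$, then (C1--3) hold and $\sigma/N\asymp J^{-1/2}$. In particular, $(\hat N-N)/\hat\sigma\limdist\mathcal N(0,1)$.
\item[(b)] If $\xi\le c_0$ and $\alpha\le c_0$, then $(\hat N^{\ML}-\hat N)/\sigma\asymp K/\sqrt J$ with probability tending to one. Hence $(\hat N^{\ML}-N)/\sigma\limdist\mathcal N(0,1)$ if and only if $K=o(\sqrt J)$.
\item[(c)] If $\xi\ge C_0$, then every sequence of estimators $N^*$ satisfies
\[
\liminf\ \sup_{\mathcal P(K,m)}P\big(|N^*/N-1|\ge cJ^{-C/\log\xi}\big)\ge\tfrac12.
\]
The same bound holds for the absolute error in estimating $f_1+\dots+f_{\lfloor K/2\rfloor}$.
\item[(d)] Estimators with $N^*/N\limprob1$ uniformly over $\mathcal P(K,m)$ exist if and only if
\[
\limsup\,\frac{\log K}{\log J}\le1.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See \S\ref{app:limits}.
\end{proof}

By (c), an error of order $J^{-1/4}$ is unavoidable once $\xi$ exceeds a large constant, and no polynomial rate is possible if $\xi\to\infty$. The rate $J^{-1/2}$ therefore ends at $K\asymp J/\log J$. When a positive fraction is sampled, this is $K\asymp N/\log N$.

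\section{Discussion}\label{sec:discussion}

The counting process model supports normal inference with few seeds, a small sampling fraction and many degree classes. The barrier at $\sqrt J$ classes is due to the bias of maximum likelihood, and it can be removed without increasing the asymptotic variance. The barrier at $J/\log J$ applies to every method. Nothing in the proofs requires the classes to be degrees, so the results also cover degree crossed with age, location or other covariates.

The results are asymptotic and rely on (M4), and we have not examined finite-sample performance. The estimate $\hat N_k$ can be very large when $S_k>n_k/2$, that is, when recruitment appears to accelerate. At a fixed exposure its variance is infinite for $N_k\ge2$, so $\sigma^2$ must be read as the variance of the limiting approximation.

\subsection{Future Research}

The constants $c_0$ and $C_0$ do not match, and the exact rate between the two thresholds $J/\log J$ and $J^{1+o(1)}$ remains open. The estimator used for part (d), unlike Eq.~(\ref{est}), depends on the assumed range of the rates, and an adaptive version would be useful. Homophily would also require a new argument if it left the exposure of a class unobserved.

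\section{Appendix}

\subsection{A single class}\label{app:one}

Fix a class and a nonrandom exposure $u$, and drop the subscript $k$. Put $\theta=\beta u$ and $J=N\pi^3$. The number $r$ of clocks below $u$ is binomial$(N,\pi)$. Given $r$, the ratios $U_i=X_i/u$ are independent with density $\theta e^{-\theta x}/\pi$ on $[0,1]$, and the recruits are an independent simple random sample of the class. Write $S=\sum U_i=r\bar U$. The $U_i$ have mean $\mu=1+1/\theta-1/\pi$ and variance $s^2=-\mu'=\theta^{-2}-(1-\pi)/\pi^2$.

Define the increasing function $\phi$ on $(0,1/2)$ by $\phi(\mu(\theta))=1/\pi(\theta)$, so that $\phi'(\mu)=(1-\pi)/(\pi s)^2$. Uniformly in $\theta$ and $x$,
\begin{equation}\label{facts}
\theta s\asymp\tfrac12-\mu\asymp\pi,\qquad \theta s^2\le C\pi,\qquad |\phi^{(j)}(x)|\le C(\tfrac12-x)^{-j-1}\quad(j=0,1,2).
\end{equation}
By continuity it suffices to check the two ends. At $\theta=0$, $\mu=1/2-\theta/12+\cdots$ is analytic, so $\phi$ has a simple pole at $1/2$. As $\theta\to\infty$, we have $\mu\sim s\sim1/\theta$, while $\phi'$ and $\phi''$ are $O(\theta^4e^{-\theta})$.

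The Laplace transforms of $g_r(x)$, $F_r(x)$ and $xg_r(x)$ are $(\pi/\theta)^r$ times $1$, $1/\theta$ and $r\mu$, respectively. Comparing transforms gives
\begin{equation}\label{mills}
rF_{r-1}(x)=rF_r(x)+(r-x)g_r(x),\qquad\text{so that}\qquad\hat N=r-S+r\frac{F_r(S)}{g_r(S)}.
\end{equation}
In the proofs we also use the truncated estimate $\tilde N=\hat N\ind\{S\le r/2\}$.

\begin{Lemma}\label{bias}
$N(1-e^{-J/24})\le\E\tilde N\le\E\hat N\le N$.
\end{Lemma}
\begin{proof}
Given $r\ge1$, the density of $S$ is $(\theta/\pi)^re^{-\theta x}g_r(x)$. Also
\[
\int_0^\infty r(\theta/\pi)^re^{-\theta x}F_{r-1}(x)\,dx=r/\pi.
\]
Restricting the integral to $[0,r]$ gives $\E(\hat N\mid r)$, which proves the upper bound. Restricting it to $[0,r/2]$ gives $\E(\tilde N\mid r)$, and the omitted part is at most $(r/\theta)(\theta e^{-\theta/2}/\pi)^r$. Averaging over $r$,
\[
N-\E\tilde N\le Ne^{-\theta/2}q^{N-1},\qquad q=e^{-\theta}+\theta e^{-\theta/2}.
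\]
With $x=e^{-\theta/2}$, differentiation in $\theta$ gives
\[
-q'=x(x-1-\log x)\ge x(1-x)^2/2\ge x^2(1-x^2)^2/8=(\pi^3/24)'.
\]
Since $q(0)=1$, we get $q\le e^{-\pi^3/24}$. The same bound holds for $e^{-\theta/2}$.
\end{proof}

\begin{Lemma}\label{expand}
Suppose that $0<\bar U<1/2$ and put $\vartheta=\mu^{-1}(\bar U)$. If $r\pi(\vartheta)^2$ exceeds a large constant, then
\begin{equation}\label{second}
r\phi(\bar U)-\hat N=\frac1{\vartheta^3s(\vartheta)^2}\Big\{1+O\Big(\pi(\vartheta)+\frac1{r\pi(\vartheta)^2}\Big)\Big\}=O(\pi(\vartheta)^{-3}).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\tilde g$ be the density of the standardized sum of $r$ variables $U_i$ with parameter $\vartheta$, and let $\chi$ be the characteristic function of one standardized summand. The summand has uniformly bounded third absolute moment. Its density is monotone on its support and uniformly bounded, so $|\chi(x)|\le C/|x|$. Its law extends continuously in total variation to $\vartheta\in[0,\infty]$, with uniform and exponential limits. Hence $|\chi|$ is uniformly below one outside any neighborhood of zero.

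Split the next integral at $|x|=c\sqrt r$. On the inner part use the standard bound $Cr^{-1/2}|x|^3e^{-x^2/3}$ for the difference \citep[Ch.~V, Lemma~1]{Petrov}, and on the outer part use the preceding bounds. For $r\ge3$ this gives
\[
\int(1+|x|)\,\big|\chi(x/\sqrt r)^r-e^{-x^2/2}\big|\,dx\le Cr^{-1/2}.
\]
By Fourier inversion, $\tilde g$ and $\tilde g'$ are uniformly within $Cr^{-1/2}$ of the normal density and its derivative. Thus $\tilde g(-x)/\tilde g(0)=e^{-x^2/2}+O(xr^{-1/2})$ for $x\ge0$ and large $r$.

Under the parameter $\vartheta$, the sum has mean $S$. With $\lambda=\sqrt r\,\vartheta s(\vartheta)\asymp\sqrt r\,\pi(\vartheta)$, we therefore have
\[
\vartheta\frac{F_r(S)}{g_r(S)}=\int_0^\infty e^{-x}\frac{\tilde g(-x/\lambda)}{\tilde g(0)}\,dx=1-\lambda^{-2}+O(\lambda^{-4}+r^{-1/2}\lambda^{-1}).
\]
Combine this with Eq.~(\ref{mills}) and $r\phi(\bar U)=r-S+r/\vartheta$.
\end{proof}

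The linear approximation to the error in the class total is the centered sum
\[
L(u)=\sum_i\big[\ind\{X_i\le u\}\,\Gamma_i(u)-y_i\big],\qquad
\Gamma_i(u)=\frac{y_i}{\pi}+w\phi'(\mu)\Big(\frac{X_i}u-\mu\Big),
\]
taken over the whole class. Its variance is
\begin{equation}\label{var}
\frac{1-\pi}\pi\sum_iy_i^2+Nw^2\pi\phi'(\mu)^2s^2=N\Big\{w^2\gamma(\theta)+\varsigma^2\frac{1-\pi}\pi\Big\}.
\end{equation}
By Eq.~(\ref{facts}), $|\Gamma_i|$ and $|u\,\partial_u\Gamma_i|$ are at most $Ca\pi^{-2}$ when $X_i\le u$. If $|u'/u-1|\le\epsilon\le1/2$, a clock falls between $u$ and $u'$ with probability at most $C\epsilon\pi$. Consequently
\begin{equation}\label{cont}
\Var\{L(u')-L(u)\}\le C\epsilon a^2N\pi^{-3}.
\end{equation}

\begin{Lemma}\label{rem}
The remainder $\rho=\tilde N\bar y-Nw-L(u)$ satisfies $|\E\rho|\le aNe^{-J/24}$ and $\E\rho^2\le Ca^2\pi^{-6}$.
\end{Lemma}
\begin{proof}
Put $\Delta=\tilde N-r/\pi-\phi'(\mu)(S-r\mu)$. Then
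\[
\rho=w\Delta+(\tilde N-r/\pi)(\bar y-w),
\]
which vanishes when $r=0$. Given $r\ge1$ and $S$, the difference $\bar y-w$ has mean zero and variance at most $a^2/r$. The first claim thus follows from Lemma~\ref{bias}. The second follows once we show $\E(\Delta^2\mid r)\le C\pi^{-6}$, since this also gives $\E\{(\tilde N-r/\pi)^2\mid r\}\le C(\pi^{-6}+r\pi^{-4})$.

Condition on $r$ and put $b=r\pi^2$. The density $g_r$ is log-concave, so $F_r/g_r$ is nondecreasing, and $g_r(r/2)\ge c/\sqrt r$. Eq.~(\ref{mills}) gives $\tilde N\le Cr^{3/2}$. Hence
\[
\|\Delta\|_4\le C(r^{3/2}+r/\pi+\sqrt r/\pi^2)\le C(1+b)^{3/2}\pi^{-3},
\]
which suffices for bounded $b$. For large $b$, let $G=\{|\bar U-\mu|\le(1/2-\mu)/2\}$. Hoeffding's inequality gives $P(G^c)\le2e^{-cb}$, so $\E(\Delta^2\ind_{G^c})\le C\pi^{-6}$ by Cauchy--Schwarz. On $G$ we have $\pi(\vartheta)\asymp\pi$. Eq.~(\ref{second}) and Taylor's theorem for $\phi$ then give $|\Delta|\le C\pi^{-3}\{1+r(\bar U-\mu)^2\}$. The factor in braces has bounded second moment.
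\end{proof}

We now let $u$ vary. Let $\mathcal G_u$ be generated by all the variables $\max(X_i,u)$ and by the sum of the clocks in each class. These $\sigma$-fields decrease as $u$ increases. Given $\mathcal G_u$, we know who has been recruited by exposure $u$. Within a class, the clocks of the $r$ recruits are uniformly distributed on the slice of $[0,u]^r$ with the given sum.

\begin{Lemma}\label{super}
If $u'<u$, then $\E\{\hat N(u')\mid\mathcal G_u\}\le\hat N(u)$.
\end{Lemma}
\begin{proof}
Suppose that $r$ clocks lie below $u$, with sum $x$. The case $r\le1$ is immediate. Otherwise put $h=\ind_{[0,u']}$ and $\bar h=\ind_{(u',u]}$, and read a zeroth convolution power as a point mass. The conditional probability that exactly $j\ge1$ clocks lie below $u'$, with sum in $dx'$, is
\[
\binom rj\frac{h^{*j}(x')\,\bar h^{*(r-j)}(x-x')\,dx'}{(h+\bar h)^{*r}(x)}.
\]
In that event $\hat N(u')=j\,(F_0*h^{*(j-1)})(x')/h^{*j}(x')$. Multiply, cancel $h^{*j}$, and enlarge the domain of integration from $\{h^{*j}>0\}$ to the whole line. The conditional expectation is at most
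\[
\sum_{j=1}^rj\binom rj\frac{(F_0*h^{*(j-1)}*\bar h^{*(r-j)})(x)}{(h+\bar h)^{*r}(x)}
=r\,\frac{(F_0*(h+\bar h)^{*(r-1)})(x)}{(h+\bar h)^{*r}(x)}=\hat N(u).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{main} and~\ref{prev}}\label{app:main}

Put $Q=\sum_ka_k^2\pi_k^{-6}$. Splitting the classes according to whether $J_k\le R$ gives
\[
Q\le e^{2R/25}B^2+W/R\qquad\text{for every }R>0.
\]
Thus $Q\le C(B^2+W)$ always, and $Q=o(W)$ under (C2). By (C1), choose $\epsilon\to0$ so that $T$ lies between $u_1=(1-\epsilon)u_0$ and $u_2=(1+\epsilon)u_0$ with probability tending to one. From now on $L(u)$ is summed over the classes.

\paragraph{Expansion at the random exposure.}
Let $\tilde Y=\sum_k\tilde N_k(u_1)\bar y_k(u_1)$. Concavity gives $\pi(\beta_ku_1)\ge(1-\epsilon)\pi_k$, and for $\epsilon\le0.01$ we have $N_ke^{-(1-\epsilon)^3J_k/24}\le C\pi_k^{-3}e^{-J_k/25}$. The classes are independent at fixed exposures. Lemmas~\ref{bias} and~\ref{rem} and Eq.~(\ref{cont}) therefore yield
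\begin{equation}\label{fixed}
|\E\tilde Y-Y|\le\sum_ka_k\{N_k-\E\tilde N_k(u_1)\}\le CB,\qquad
\Var\{\tilde Y-L(u)\}\le C(Q+\epsilon W)
\end{equation}
for each $u\in[u_1,u_2]$.

Let $u$ range over a countable dense subset of $[u_1,u_2]$ that contains the endpoints, and define
\[
M_k(u)=\E\{\tilde N_k(u_1)\mid\mathcal G_u\},\qquad Z(u)=\E(\tilde Y\mid\mathcal G_u),\qquad D(u)=\sum_ka_k\{\hat N_k(u)-M_k(u)\}.
\]
By Lemma~\ref{super}, each term of $D$ is nonnegative, and $D$ is a supermartingale as $u$ decreases. By Lemma~\ref{bias} and Eq.~(\ref{fixed}), $\E D(u_2)\le CB$. The maximal inequality for nonnegative supermartingales gives $\sup_uD(u)=O_P(B)$.

The weights that $\tilde Y$ assigns to the values $y_i$ in class $k$ sum to $\tilde N_k(u_1)$. Given $\mathcal G_u$, they are exchangeable among the people recruited by exposure $u$, and vanish for everyone else. Hence $Z(u)=\sum_kM_k(u)\bar y_k(u)$, and so $|\hat Y(u)-Z(u)|\le D(u)$.

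Next, $Z$ is a reverse martingale with $Z(u_1)=\tilde Y$, and $L(u_2)$ is $\mathcal G_{u_2}$-measurable. Doob's inequality and the least squares property of conditional expectation give
\[
\E\sup_u|Z(u)-\tilde Y|^2\le C\,\E|\tilde Y-Z(u_2)|^2\le C\Var\{\tilde Y-L(u_2)\}\le C(Q+\epsilon W).
\]
Since $\hat Y(u)$ is right-continuous, the resulting bound on $\sup_u|\hat Y(u)-\tilde Y|$ holds over the whole interval. Using Eq.~(\ref{fixed}) at $u_0$, we conclude that
\[
\hat Y(T)-Y=L(u_0)+O_P\big(B+\sqrt{Q+\epsilon W}\big).
\]
By Eq.~(\ref{var}), $\Var L(u_0)=\sigma^2\le CW$, which proves the first assertion of Theorem~\ref{main}. Under (C2--3) the remainder is $o_P(\sigma)$. The independent summands of $L(u_0)$ are bounded by $C\max_ka_k\pi_k^{-2}\le C\sqrt Q=o(\sigma)$, so Lindeberg's theorem gives the first normal limit.

\paragraph{Variance estimation.}
Consider one class, scaled so that $a=1$, with $\pi$, $\mu$ and $J$ evaluated at $u_0$. Let $r(u)$ count its clocks below $u$. For small $\eta>0$, let $\mathcal E$ be the event that $|r(u)-N\pi(\beta u)|\le\eta N\pi^2$ for all $u\le u_2$. Apply Bernstein's inequality to $r(u_2)$, and then the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $r(u_2)$. This gives
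\begin{equation}\label{good}
P(\mathcal E^c)\le Ce^{-c\eta^2J}.
\end{equation}
We have $1-\bar U(u)=\int_0^ur(x)\,dx/\{ur(u)\}$. On $\mathcal E$, uniformly in $u\in[u_1,u_2]$, Eq.~(\ref{facts}) therefore gives $\bar U(u)=\mu+O((\eta+\epsilon)\pi)$ and
\begin{equation}\label{close}
r(u)=N\pi\{1+O(\eta+\epsilon)\},\qquad \pi(\vartheta(u))=\pi\{1+O(\eta+\epsilon)\}.
\end{equation}
In particular, $\hat\theta=\vartheta$ on $\mathcal E$ if $J$ is large.

The contributions of the class to $\sigma^2$ and $\hat\sigma^2$ are
\[
V=N\pi^{-3}\Psi(\pi,w,\varsigma^2),\qquad \hat V=r\hat\pi^{-4}\Psi(\hat\pi,\bar y,\hat\varsigma^2),
\]
where $\hat\pi=\pi(\hat\theta)$ and $\Psi=w^2\pi^3\gamma+\varsigma^2\pi^2(1-\pi)$. The function $\Psi$ extends continuously to $\pi\in[0,1]$, so it is bounded and uniformly continuous. Sample means of $y$ and $y^2$ are reverse martingales in the sample size. By Doob's inequality, their largest errors over sample sizes above $N\pi/2$ have expectation $O((N\pi)^{-1/2})=O(J^{-1/2})$. Also $\hat\pi\ge cr^{-1/2}$, so
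\[
\big\|\sup_u\hat V\big\|_2+V\le C\|r(u_2)^3\|_2+V\le C(1+J)^3\pi^{-6}.
\]
Fix $\kappa>0$ and choose $\eta$ small. Use Eq.~(\ref{close}) on $\mathcal E$ when $J$ is large. Use the last display when $J$ is bounded, and also on $\mathcal E^c$, together with Eq.~(\ref{good}) and Cauchy--Schwarz. For all small $\epsilon$ we obtain
\[
\E\sup_u|\hat V-V|\le\kappa N\pi^{-3}+C_\kappa\pi^{-6}.
\]
Summing over classes bounds $\E\sup_u|\hat\sigma^2-\sigma^2|$ by $\kappa W+C_\kappa Q$. Since $Q=o(W)$ under (C2) and $\kappa$ is arbitrary, Theorem~\ref{main} follows. \hfill$\square$

\paragraph{Proportions.}
With $a_k=1$ we have $W\le N\sqrt Q=o(N\sqrt W)$, so $\sqrt W=o(N)$ and $\hat N/N\limprob1$. The values $y_i-H$ have total zero and estimated total $\hat N(\hat H-H)$. Theorem~\ref{main} thus gives consistency, and the normal limit with the variance estimated from $y_i-H$. Replacing $H$ by $\hat H$ changes this variance estimate by at most $2|\hat H-H|$ times the variance estimate for $y\equiv1$. The change is $o_P(W)$, which proves Theorem~\ref{prev}. \hfill$\square$

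\subsection{Proof of Theorem~\ref{limits}}\label{app:limits}

Here $J=Km\alpha^3$ again, and $n\ge J\to\infty$. The expected number of clocks below $u$ lies between $Km(1-e^{-u})$ and $4Kmu$. It is therefore at most $0.8n$ at $u=\alpha/5$ and at least $1.2n$ at $u=2\alpha\le1$. Hence $u_0\asymp\alpha$, Lemma~\ref{stop} applies, and
\begin{equation}\label{window}
P(\alpha/5\le T\le2\alpha)\to1\quad\text{uniformly over }\mathcal P(K,m).
\end{equation}

\paragraph{Part (a).}
We have $\theta_k\asymp\pi_k\asymp\alpha$, $J_k\asymp J/K$ and $\sigma^2\asymp W\asymp J\alpha^{-6}\asymp N^2/J$. The bound $\xi\le c_0$ forces $J/K\to\infty$ and $K\le e^{c_0J/K}$. If $c_0$ is small, then $Ke^{-cJ/K}\to0$. Condition (C2) follows because $B/\sqrt W\le CKe^{-cJ/K}/\sqrt J$.

\paragraph{Part (b).}
In one class, the MLE maximizes the profile log-likelihood
\[
\ell(x)=\sum_{i=0}^{r-1}\log(x-i)-r\log(x-r+S),\qquad x\ge r.
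\]
The equation $\ell'=0$ is the estimating equation of BRF. Comparison with integrals gives
\[
\log\frac{x+1}{x+1-r}<\sum_{i=0}^{r-1}\frac1{x-i}<\log\frac x{x-r}.
\]
Suppose that $1/r<\bar U<1/2$. If $x=r/\pi(\zeta)$ with $\mu(\zeta)>\bar U$, the sum is below $\zeta$ and $x-r+S<r/\zeta$, so $\ell'(x)<0$. If $x+1=r/\pi(\zeta)$ with $\mu(\zeta)<\bar U-1/r$, the sum exceeds $\zeta$ and $x-r+S>r/\zeta$, so $\ell'(x)>0$. Therefore
\begin{equation}\label{sandwich}
r\phi(\bar U-1/r)-1\le\hat N^{\ML}_k\le r\phi(\bar U).
\end{equation}
Fix a small $\eta$ and decrease $c_0$ if necessary. By Eq.~(\ref{good}), with probability at least $1-CKe^{-c\eta^2J/K}-o(1)\to1$, Eq.~(\ref{close}) holds at $T$ in every class. On this event, Eqs.~(\ref{facts}) and~(\ref{sandwich}) give $\hat N_k^{\ML}=r\phi(\bar U)+O(\alpha^{-2})$. By Eq.~(\ref{second}),
\[
\hat N_k^{\ML}-\hat N_k=\frac{1+O(\alpha+K/J)}{\vartheta_k^3s(\vartheta_k)^2}\asymp\alpha^{-3}
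\]
when $\alpha$ is small. Sum over $k$ and divide by $\sigma\asymp\sqrt J\alpha^{-3}$.

\paragraph{Part (c).}
Now $K\to\infty$. By Eq.~(\ref{window}), it suffices to prove the bound for an observer who sees the unlabeled set of clocks below $u=2\alpha$ in each class. Put $R=\xi^{1/3}>1$, so that $m\alpha^3R^3=\log K$. For an integer $d\ge1$, let
\[
z_j=1+\frac j{4d},\qquad \mathcal Df=2^{-d}\sum_{j=0}^d(-1)^j\binom djf(z_j).
\]
Direct calculation gives
\begin{equation}\label{gap}
\mathcal D(1/z)=\frac{d!}{(8d)^d\prod_jz_j}\ge(10e)^{-d}=:\delta.
\end{equation}
Suppose that $\Lambda_z$ is an entire family of complex measures whose total variation norm is at most $K^{C_2}$ on $|z|\le3R$. Writing the finite difference as an integral of the $d$th derivative and applying Cauchy's estimate, we get
\begin{equation}\label{cauchy}
\|\mathcal D\Lambda\|\le(8d)^{-d}\,d!\,K^{C_2}R^{-d}\le K^{C_2}R^{-d}.
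\end{equation}
We construct two priors, labeled $\pm$, for the size and rate of one class. Let $C_1\ge1$ be a large constant.

\emph{Case $m\ge C_1\log K$.} Choose $j$ with probability $(1\pm(-1)^j)2^{-d}\binom dj$. Set the rate to $z=z_j$ and draw the size from the Poisson law with mean $3m/(2z)\in[1.2m,1.5m]$. The size leaves $[m,2m]$ with probability at most $2e^{-cm}=o(1/K)$. Given $z$, the observed clocks form a Poisson process on $[0,u]$ with intensity $\frac32me^{-zx}$. Call its law $\Lambda_z$. The density
\[
\frac{d\Lambda_z}{d\Lambda_0}=\exp\Big\{-z\sum_iX_i+\frac{3m}2\int_0^u(1-e^{-zx})\,dx\Big\}
\]
is entire in $z$, with squared $L^2(\Lambda_0)$ norm $\exp\{\frac32m\int_0^u|e^{-zx}-1|^2dx\}$. Since $\alpha R\le1$, this is at most $\exp(Cm\alpha^3R^2)\le K^C$ on $|z|\le3R$. The two laws of the data differ by $2\mathcal D\Lambda$, and the two mean sizes differ by $3m\mathcal D(1/z)$.

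\emph{Case $m<C_1\log K$.} Choose $j$ from the binomial$(d,1/2)$ law and set the rate to $z_j$. Let the size be $2m$ with probability $\{1\pm(-1)^j/z_j\}/2$, and $m$ otherwise. Let $P_{M,z}$ be the law of the data for size $M$ and rate $z$. It is an image of the $M$-fold product of the law of $\min(X,u)$, which has density $ze^{-zx}$ on $[0,u)$ and mass $e^{-zu}$ at $u$. It is therefore entire in $z$, with norm at most $e^{2Mu|z|}$. At $z=0$ nobody is observed, whatever $M$ is, so
\[
\Lambda_z=(P_{2m,z}-P_{m,z})/z
\]
is entire as well. Since $m\alpha R=m^{2/3}(\log K)^{1/3}\le C\log K$, its norm is at most $K^C$ on the circle $|z|=3R$, and hence inside it. The two laws of the data differ by $\mathcal D\Lambda$, and the two mean sizes differ by $m\mathcal D(1/z)$.

In both cases Eq.~(\ref{cauchy}) holds with an absolute constant $C_2$. Take $d=\lceil(C_2+2)\log K/\log R\rceil$. Draw the first $K'=\lfloor K/2\rfloor$ classes independently, all from the same one of the two priors, and give the other classes size $m$ and rate $1$. The population belongs to $\mathcal P(K,m)$ with probability tending to one. The two laws of the full data differ in norm by at most $2K'K^{-2}\to0$.

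By Eq.~(\ref{gap}), the two means of $N$ are at least $K'm\delta$ apart, while its standard deviation under either prior is $O(m\sqrt K)$. Moreover $\delta\ge cK^{-C/\log\xi}\ge cK^{-1/4}$ if $C_0$ is large. So $N$ lies within $o_P(Km\delta)$ of its mean. An estimator with relative error below $c\delta$ would thus identify the prior, whereas the two error probabilities of any test sum to at least $1-o(1)$. This proves the bound with $c\delta$ as the error. Since $K\le J\xi$, we have $\delta\ge cJ^{-C/\log\xi}$, as required. The same argument applies to $f_1+\dots+f_{K'}=1-(K-K')m/N$, whose typical values under the two priors are at least $c\delta$ apart.

\paragraph{Part (d).}
If $K\ge J^{1+\epsilon}$ along a subsequence for some $\epsilon>0$, then $\log\xi\ge\epsilon\log J$ there, and (c) rules out consistency.

For the converse, use (a) when $K\le\sqrt J$. Otherwise $K\to\infty$, and we use only the clocks below $u=\alpha/5$, which are available by Eq.~(\ref{window}). Fix $\epsilon>0$; constants may now depend on $\epsilon$. For a class with rate $z\in[1,2]$ and $r\ge1$ such clocks, we construct a statistic $G_r$ with
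\begin{equation}\label{poly}
|\pi(uz)\,\E(G_r\mid r)-1|\le\epsilon,\qquad \E(G_r^2\mid r)\le Cu^{-2}\{1+1/(ru^2)\}^d,
\end{equation}
where $d=d(\epsilon)\ge1$ is a large integer.

Suppose first that $r\ge d$. The quantity $x=\{1/2-\mu(uz)\}/u$ lies in $[1/13,1/6]$. On this interval, $u/\pi(uz)=u\phi(1/2-ux)$ is bounded above and below and is Lipschitz in $x$, uniformly in $u$, by Eq.~(\ref{facts}). Its Bernstein polynomial of degree $d$ has bounded coefficients and relative error at most $\epsilon$. In this polynomial, replace each $x^j$ by the product of the means of $(1/2-U_i)/u$ over $j$ disjoint random blocks of $\lfloor r/d\rfloor$ recruits, and divide by $u$. The block means are independent and unbiased for $x$, with second moments at most $C\{1+1/(ru^2)\}$. This gives Eq.~(\ref{poly}).

For $r<d$, fix a smooth probability density $\psi$ with compact support in $(0,1)$. In the same way, choose a polynomial $p$ of degree $d$ with bounded coefficients such that
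\[
\Big|zp(z)\int\psi(x)e^{-uzx}dx-1\Big|\le\epsilon\qquad\text{for }z\in[1,2].
\]
Put $G_r=u^{-1}[p(u^{-1}\partial_x)\psi](U_1)$, for a randomly chosen recruit. Integration by parts gives the first bound in Eq.~(\ref{poly}), and $|G_r|\le Cu^{-1-d}$ gives the second.

Let $N^*$ be the sum of $rG_r$ over the classes with $r\ge1$. Then $|\E N^*/N-1|\le\epsilon$. If $mu\ge1$, the binomial count satisfies $\E(r^j;r\ge1)\le C_j(mu)^j$ for every integer $j$, positive or negative. If $mu<1$, it satisfies $\E r^2\le Cmu$. In either case Eq.~(\ref{poly}) gives $\E(rG_r)^2\le Cm^2\{1+1/(mu^3)\}^d$. Hence
\[
\Var(N^*/N)\le CK^{-1}(1+K/J)^d,
\]
which tends to zero when $\sqrt J<K\le J^{1+o(1)}$. Letting $\epsilon\to0$ sufficiently slowly completes the proof. \hfill$\square$

\end{document}
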